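# Network-Mediated Causal Effects without Positivity: Two Sharp Degree Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When people choose friends by treatment status, treated and untreated nodes occupy different regions of a network's latent space, and the positivity assumption of network mediation analysis fails. We determine when direct and indirect effects can be estimated anyway. The network is a generalized random dot product graph of known rank, with a fixed unknown latent distribution and all tie probabilities of order $\Delta/n$, where $\Delta\to\infty$. There is no confounding, and a node's position affects its outcome only through its realized friends. Subject to a moment bound, the outcome may depend arbitrarily on those friends' treatments, positions and hidden traits.

Let $\mathsf K>0$ be the Kullback–Leibler separation between the two latent supports. The natural effects can be estimated consistently if $\Delta\mathsf K/\log n$ stays bounded away from one on the lower side, and by no method if it stays bounded away on the upper side. If the direct effect is constant, a smaller Chernoff–Hellinger separation $\mathsf H$ replaces $\mathsf K$. For $\Delta=O(\log n)$, the minimax error for that effect is then $(ne^{-\Delta\mathsf H})^{-1/2}e^{o(\Delta)}$. In the symmetric two-block model, and off the boundary, a constant direct effect is estimable precisely when exact community recovery is impossible.

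## 1. Introduction

Causal questions about social networks often concern the route by which an effect travels. Girls and boys in a school smoke at different rates, and they also have different friends. How much of the first difference is produced by the second? Hayes, Fredrickson and Levin (2025) formalized this as mediation by a latent position, which they estimate by spectral embedding and enter into two linear regressions. Their theory assumes linear conditional means, no peer effects, and average degree $\omega(\sqrt n\log n)$. It also assumes positivity, meaning that every position is open to both treatment groups.

Positivity conflicts with the phenomenon under study. If students have a direct preference for friends of their own sex, then sex is part of the latent position, and no girl has the position of a boy. Hayes et al. single out this threat and find evidence of it in their smoking data. A linear regression can still return an answer, by extrapolation. Our question is whether the data contain an answer without that help.

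Our starting point is that ties are random. A girl who could never hold a boy's position may still, by chance, have the friends that a boy would have. If position acts on the outcome through realized friendships, these accidents supply the missing comparisons. They become exponentially rare as degree grows.

We make two contributions, under the model of Section 2 and with diverging degree $\Delta$. First, when positivity fails in the sense that $\mathsf K>0$, we show that $(\log n)/\mathsf K$ is the sharp degree threshold for consistent estimation of natural direct and indirect effects (Theorem 1). No linearity or smoothness is required, treatment may directly affect ties, and friends' treatments may affect outcomes. Second, when the direct effect is constant, as it is in Hayes et al., we find the larger threshold $(\log n)/\mathsf H$, together with the minimax rate for $\Delta=O(\log n)$ up to a factor $e^{o(\Delta)}$ (Theorem 2). Both lower bounds apply to an analyst who is told every latent position. Both upper bounds are attained in polynomial time without that information.

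The difficulty is that the mediator remains hidden, because outcomes depend on the latent positions of friends. Each position is estimated with error of order $\Delta^{-1/2}$, and a node has about $\Delta$ friends. The resulting error in a log propensity weight is therefore of constant order even as $\Delta\to\infty$. We use the fact that the density of a friend set is multilinear in the friends' positions, which lets us evaluate it almost without bias from noisy embeddings. Its reciprocal is not multilinear. We show that a single variance correction removes the bias of the reciprocal, whatever the shape of the latent supports.

Several lines of work are related. Cai (2022) and Li, Chakraborty and Lunde (2025) study linear regression on estimated network features under sparsity, and Hayes and Levin (2026) add linear peer effects. Auerbach (2022) allows a nonparametric effect of position in dense networks, but needs the regressor to vary given position. Gao (2024) lets treatment change ties, with outcomes linear in the share of treated friends. Wu and Xiao (2026) treat observed mediators on networks under overlap conditions. We know of no earlier sharp threshold for network mediation without positivity.

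The two constants have familiar origins. Chatterjee and Diaconis (2018) showed that importance sampling with known weights needs a sample size exponential in the Kullback–Leibler divergence, and D'Amour et al. (2021) explained why overlap deteriorates with dimension. The Chernoff–Hellinger divergence governs exact community recovery (Abbe and Sandon, 2015). Our estimators borrow overlap weighting from Li, Morgan and Zaslavsky (2018), conditionally unbiased weights from McCaffrey, Lockwood and Setodji (2013), and the use of empirical frequencies in Poisson mixtures from Robbins (1956). The variance correction is related to the penalty method of Ceperley and Dewing (1999), and its proof uses a perturbation argument in the spirit of Montanari (2008).

### Notation

Norms are Euclidean or spectral. The constants $C,c>0$ may change from line to line. They may depend on the fixed network model, but not on $n$ or on the outcome function. We write $\mathbb E[V;\mathcal E]$ for $\mathbb E[V1_{\mathcal E}]$.

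## 2. The Causal Structure of Mediation through Friendships

### 2.1 Motivating Example: Sex-Segregated Friendships

Suppose each student is a girl or a boy with probability $1/2$. Two students are friends with probability $\Delta w_{\rm in}/n$ if they have the same sex and $\Delta w_{\rm out}/n$ otherwise, where $w_{\rm in}>w_{\rm out}>0$.

In one account, being a girl raises the propensity to smoke. In another, having mostly female friends does. The first effect is entirely direct and the second entirely indirect. The accounts disagree only about students whose friends are not mostly of their own sex. Once the network is dense enough, there are no such students.

### 2.2 Latent Space Structure

Node $i\in[n]$ has attributes $Z_i=(T_i,X_i,U_i)$: a binary treatment, a position in $\mathbb R^d$, and a hidden trait. We observe the treatments, the outcomes $Y_i$ and the adjacency matrix $A$. Let $F$ be the law of $X_i$. Let $F_t$ be its law given $T_i=t$, with support $\mathcal X_t$.

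**Assumption 1 (Network).** The $Z_i$ are i.i.d. from a fixed law with $\pi_t=\mathbb P(T_i=t)>0$. The supports are compact and $\mathbb E X_iX_i^T$ is invertible. The kernel $w(x,y)=x^TBy$, with $B$ symmetric and invertible, satisfies $0<w_-\le w\le w_+$ on $\mathcal X_0\cup\mathcal X_1$. Given the attributes, the ties $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho\,w(X_i,X_j)$, where $\rho=\Delta/n\le1/w_+$ and $\Delta\to\infty$.

We put $\bar w(x)=\int w(x,y)F(dy)$.

This model covers direct effects of treatment on ties. Start with a kernel $\xi_i^T\xi_j$ and multiply it by $\vartheta\in(0,1)$ whenever $T_i\ne T_j$. The result has the form above, with $X_i=(1-T_i,T_i)^T\otimes\xi_i$. The two supports are then disjoint, however close $\vartheta$ is to one.

### 2.3 Causal Mediation through Realized Ties

The mediator $M_i$ is the multiset $\{Z_j:A_{ij}=1\}$. Setting $T_i$ to $t$ gives node $i$ a position $X_i(t)\sim F_t$. Its ties are drawn from that position and produce $M_i(t)$, with all other nodes' attributes unchanged.

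**Assumption 2 (Outcomes).** The variables $T_i$, $(X_i(0),X_i(1))$ and $U_i\sim\mathrm{Unif}(0,1)$ are independent, and $X_i=X_i(T_i)$. Potential outcomes are $Y_i(t,m)=f(t,m,U_i)$, and $Y_i=Y_i(T_i,M_i)$. The function $f$ belongs to the class $\mathcal F$ of all measurable functions with
$$\int_0^1 f(t,m,u)^2\,du\le(1+|m|/\Delta)^2 .$$

Write $\mu(t,m)=\int_0^1f(t,m,u)\,du$. The natural direct and indirect effects are
$$\Psi_{\rm nde}=\mathbb E\,\mu(1,M_i(0))-\mathbb E[Y_i\mid T_i=0],\qquad \Psi_{\rm nie}=\mathbb E[Y_i\mid T_i=1]-\mathbb E\,\mu(1,M_i(0)).$$
Since position acts only through $M_i$, these are also the natural effects with $X_i$ as mediator.

Let $\mathcal F_0\subset\mathcal F$ contain the functions for which $\mu(1,m)-\mu(0,m)$ is a constant $\beta$. On this class $\Psi_{\rm nde}=\beta\in[-2,2]$.

**Remark 1 (Relation to the linear model).** If $\mu(t,M_i)=\beta_0+\beta t+\Delta^{-1}\sum_jA_{ij}X_j^Tb$, then $\mathbb E[Y_i\mid T_i,X_i]$ is linear. Up to the scale of $Y$, every linear regression function arises in this way. Assumption 2 does exclude an effect of a node's own position that bypasses its friends. Some restriction of this kind is necessary. With disjoint supports, $T_i$ is a function of $X_i$, so an unrestricted effect of position could absorb any direct effect.

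### 2.4 Measuring the Failure of Positivity

For positions $x,x'$ and $s\in[0,1]$, define
$$K(x,x')=\int\Big\{w(x,y)\log\frac{w(x,y)}{w(x',y)}-w(x,y)+w(x',y)\Big\}F(dy),$$
$$H_s(x,x')=\int\big\{s\,w(x,y)+(1-s)w(x',y)-w(x,y)^sw(x',y)^{1-s}\big\}F(dy).$$
Both integrands are nonnegative. The two separations are
$$\mathsf K=\max_{x\in\mathcal X_0}\min_{x'\in\mathcal X_1}K(x,x'),\qquad \mathsf H=\min_{x\in\mathcal X_0,\,x'\in\mathcal X_1}\ \max_{0\le s\le1}H_s(x,x').$$
We have $\mathsf H\le\mathsf K$. Moreover, $\mathsf K=0$ exactly when $\mathcal X_0\subset\mathcal X_1$, and $\mathsf H=0$ exactly when the supports meet.

## 3. Estimation Theory without Positivity

### 3.1 Estimators

The estimators use only $(A,T,Y)$, the rank $d$ and the degree scale $\Delta$. Any quantity left undefined by the data is set to zero. Put
$$\varepsilon=(\log\Delta)^{-1/2},\qquad \delta=\Delta^{-1/(d+2)},\qquad \Gamma=\exp(\delta\Delta/\varepsilon).$$
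Reserve four fixed disjoint sets $S_0,\dots,S_3$ of $h=\lfloor\varepsilon n\rfloor$ nodes each. Let $J$ contain the other $n'$ nodes, and let $\kappa=n/n'$.

**Definition 1 (Embeddings).** For $r=1,2,3$, take the graph induced on $S_r$ and delete all ties at nodes of degree above $(\varepsilon\Delta)^{3/2}$. Form the $h\times d$ matrix of orthonormal eigenvectors for its $d$ eigenvalues of largest modulus. Set rows of norm above $1/(\varepsilon\sqrt h)$ to zero. For $a\in S_r$, let $v_a$ be row $a$ divided by $\rho\sqrt h$. Embed each $j\in S_0\cup J$ as
$$R_j^{(r)}=\sum_{a\in S_r}A_{aj}v_a .$$

**Definition 2 (Labels).** Partition $\mathbb R^d$ into cubes of side $\delta$. The *label* $\ell_j$ is the cube containing $R_j^{(1)}$. Let $\hat q_\ell$ be the fraction of $S_0$ with label $\ell$, and let $\mathcal L=\{\ell:\hat q_\ell\ge\Delta^{-2}\}$.

For $r=2,3$, let $\hat b_\ell^{(r)}$ be the mean of $R_j^{(r)}$ over the nodes of $S_0$ with label $\ell$, and let $\hat\Sigma_r=\sum_{\ell\in\mathcal L}\hat q_\ell\hat b_\ell^{(r)}\hat b_\ell^{(r)T}$. For $\ell_j,\ell\in\mathcal L$, define
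$$\Lambda_j^{(r)}(\ell)=1\{\ell=\ell_j\}+\hat q_\ell\,\hat b_\ell^{(r)T}\hat\Sigma_r^{-1}\big(R_j^{(r)}-\hat b_{\ell_j}^{(r)}\big).$$

These coefficients express a node's embedding as a linear combination of label centers.

**Definition 3 (Friend-set densities).** A node $i\in J$ is *eligible* if it has $k\le\Delta/\varepsilon$ friends, all in $J$ and all with labels in $\mathcal L$. Its *profile* $N=(N_\ell)_{\ell\in\mathcal L}$ counts its friends with each label. Let $\mathcal N$ be the set of possible profiles, and let $I(t,N)$ contain the eligible nodes with treatment $t$ and profile $N$. Put
$$\hat P_t(N)=\frac{|I(t,N)|}{n'},\qquad \gamma(N)=k!\prod_\ell\frac{\hat q_\ell^{N_\ell}}{N_\ell!}.$$
Numbering the friends of $i$ as $1,\dots,k$, define
$$\hat p_t^{(r)}(i)=\sum_{\ell'_1,\dots,\ell'_k\in\mathcal L}\frac{\hat P_t(N')}{\gamma(N')}\prod_{j=1}^k\Lambda_j^{(r)}(\ell'_j),$$
where $N'$ is the profile of $(\ell'_1,\dots,\ell'_k)$.

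**Definition 4 (Natural effects).** Let $\nabla_j$ denote the gradient in friend $j$'s embedding. For $i\in I(1,N)$, put
$$\hat D_i=\max\Big\{\hat p_1^{(3)}(i),\frac{\hat P_1(N)}{\Gamma\gamma(N)}\Big\},\qquad \hat\sigma_i^2=\hat D_i^{-2}\sum_{j=1}^k\sum_{a\in S_3}A_{aj}\big\{v_a^T\nabla_j\hat p_1^{(3)}(i)\big\}^2,$$
$$\hat\psi_i=e^{-\hat\sigma_i^2}/\hat D_i,\qquad W_i=\hat p_0^{(2)}(i)\,\hat\psi_i .$$
Let $\hat\mu(N)$ be $|I(0,N)|^{-1}\sum_{i\in I(1,N)}W_iY_i$, clipped to $\pm(1+k/\Delta)$. With $\hat\pi_0$ the untreated fraction and $\bar Y_t$ the group means, set
$$\hat\Psi=\hat\pi_0^{-1}\sum_{N\in\mathcal N}\kappa^k\hat P_0(N)\hat\mu(N),\qquad \hat\Psi_{\rm nde}=\hat\Psi-\bar Y_0,\qquad \hat\Psi_{\rm nie}=\bar Y_1-\hat\Psi .$$

**Definition 5 (Constant direct effect).** Let $\hat N$ maximize $\min_t\hat P_t(N)$. Let $\hat\mu_t$ be the weighted mean of $Y_i$ over $I(t,\hat N)$, with weights $\hat p_{1-t}^{(2)}(i)$. Let $\hat\beta$ be $\hat\mu_1-\hat\mu_0$, clipped to $[-2,2]$.

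When $\Delta=O(\log n)$, there are $n^{o(1)}$ profiles with probability tending to one (Lemma 2). The sum in Definition 3 can be accumulated profile by profile, so both estimators then take polynomial time.

### 3.2 Sharp Thresholds

An *oracle estimator* may additionally use all positions, their law given treatment, and $B$. We say that $f$ has *bounded influence* if adding or removing one friend changes it by at most $1/\Delta$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

(a) If $\Delta=O(\log n)$ and $\limsup\Delta\mathsf K/\log n<1$, then for every $\eta>0$,
$$\sup_{f\in\mathcal F}\mathbb P\big(|\hat\Psi_{\rm nde}-\Psi_{\rm nde}|+|\hat\Psi_{\rm nie}-\Psi_{\rm nie}|>\eta\big)\to0 .$$

(b) If $\liminf\Delta\mathsf K/\log n>1$, there is $c>0$ such that, for either effect $\Psi$, all large $n$ and every oracle estimator $\tilde\Psi$,
$$\sup_{f\in\mathcal F}\mathbb P\big(|\tilde\Psi-\Psi|\ge c\big)\ge1/3 .$$

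When $\mathsf K>0$, the second condition in (a) implies the first.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $r_n=(ne^{-\Delta\mathsf H})^{-1/2}$ and fix $\eta>0$.

(a) If $\Delta=O(\log n)$, then
$$\sup_{f\in\mathcal F_0}\mathbb P\big(|\hat\beta-\beta|>e^{\eta\Delta}r_n\big)\to0 .$$
The same holds for $\bar Y_1-\bar Y_0-\hat\beta$ as an estimator of $\Psi_{\rm nie}$.

(b) There is $c_\eta>0$ such that, for all large $n$ and every oracle estimator $\tilde\beta$,
$$\sup_{f\in\mathcal F_0}\mathbb P\big(|\tilde\beta-\beta|\ge c_\eta\min\{1,e^{-\eta\Delta}r_n\}\big)\ge1/3 .$$
If $\mathsf H>0$, the same holds for $\Psi_{\rm nie}$.

In both theorems, part (b) remains true when $f$ is restricted to have bounded influence.

For $\Delta=a\log n$, Theorem 2 gives the minimax error $n^{-(1-a\mathsf H)/2+o(1)}$ when $a\mathsf H<1$, and rules out consistency when $a\mathsf H>1$.

**Example (Two blocks).** In Section 2.1,
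$$\mathsf K=\tfrac12(w_{\rm in}-w_{\rm out})\log\frac{w_{\rm in}}{w_{\rm out}},\qquad \mathsf H=\tfrac12\big(\sqrt{w_{\rm in}}-\sqrt{w_{\rm out}}\big)^2 .$$
Take $\Delta=\log n$. The partition by sex can be recovered exactly from $A$ if $\mathsf H>1$, and cannot if $\mathsf H<1$ (Abbe and Sandon, 2015; Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016). Off the boundary, a constant direct effect is therefore consistently estimable if and only if exact recovery is impossible.

## 4. Discussion

We draw three conclusions, each within the model of Section 2.

**Sparsity can replace positivity.** If $1\ll\Delta\ll\log n$, the natural effects are consistently estimable for every fixed latent distribution, including those with disjoint supports.

**In dense segregated networks, conclusions rest on functional form.** If the supports are disjoint and $\Delta\gg\log n$, no estimator is consistent even over the bounded-influence functions in $\mathcal F_0$. This range includes the degrees covered by the theory of Hayes et al. Their estimator can be valid there, but only because linearity is assumed.

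**Hidden positions do not move the thresholds.** Knowing every position changes neither threshold, nor the exponent for a constant direct effect.

Several questions remain. We have not determined the rate in Theorem 1(a), the behavior at either boundary, or the limits at bounded degree. Our guarantees are uniform over outcome functions but not over latent distributions, and we have omitted baseline covariates. The tuning sequences converge slowly. The estimators show what is attainable asymptotically, and practical versions with confidence intervals remain to be developed.

## Appendix A. Proofs of Theorems 1(a) and 2(a)

Throughout this appendix, $\Delta=O(\log n)$. Thus $\Gamma=e^{o(\Delta)}=n^{o(1)}$ exceeds every fixed power of $\Delta$, and $e^{C/\varepsilon}=\Delta^{o(1)}$. Also, $\alpha_n=\Delta^3/\sqrt n$ is smaller than every fixed power of $1/\Delta$. All bounds are uniform in $f$.

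Let $\mathcal S$ comprise the attributes of the reserved nodes and the ties among them. The *record* of $j\in J$ is $Z_j$ together with its ties to reserved nodes. Given $\mathcal S$, records are i.i.d. Given also $Z_j$, the three embeddings of $j$ are independent.

### A.1 Key Lemmas

We state five lemmas here and prove them in Section A.4.

**Lemma 1.** Let at most $n$ nodes have i.i.d. records and be joined as in Assumption 1. Let $k_i$ be the degree of $i$, and let $\varphi_i$ be a fixed function of its record and the multiset of its friends' records. Then
$$\operatorname{Var}\sum_i\varphi_i\le Cn\Delta\,\mathbb E[\varphi_1^2(k_1+\Delta)].$$

Applied to the whole network with records $Z_i$, this gives $\bar Y_t-\mathbb E[Y_i\mid T_i=t]=O_P(\Delta/\sqrt n)$. It therefore suffices to study $\hat\Psi$ and $\hat\beta$.

For $j\in J$, and conditionally on $\mathcal S$, put $q_\ell=\mathbb P(\ell_j=\ell)$ and $b_\ell=\mathbb E[X_j;\ell_j=\ell]/\hat q_\ell$.

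**Lemma 2.** With probability $1-o(1)$, $\mathcal S$ has the following properties.

(i) $\mathbb E[R_j^{(r)}\mid Z_j]=L_rX_j$, with $\|L_r\|,\|L_r^{-1}\|\le C$. Also $\|v_a\|\le C/(\varepsilon^2\Delta)$ and $\rho\sum_a\|v_a\|^2\le C/(\varepsilon\Delta)$. For $0<s\le\varepsilon$,
$$\mathbb P\big(\|R_j^{(r)}-L_rX_j\|>s\mid Z_j\big)\le2d\,e^{-c\varepsilon\Delta s^2}.$$

(ii) $|\mathcal L|\le C\delta^2\Delta$ and $\mathbb P(\ell_j\notin\mathcal L)=o(1/\Delta)$. For $\ell\in\mathcal L$, we have $q_\ell/\hat q_\ell=1+O(\alpha_n)$ and $\mathbb P(\|X_j-b_\ell\|>C\delta\mid\ell_j=\ell)\le\Delta^{-3}$.

(iii) For $r=2,3$, we have $\hat b_\ell^{(r)}=L_rb_\ell+O(\alpha_n)$ and $\|\hat\Sigma_r^{-1}\|\le C$. Moreover,
$$\tilde X_j^{(r)}:=\sum_{\ell\in\mathcal L}\Lambda_j^{(r)}(\ell)b_\ell=X_j+Q_r(R_j^{(r)}-L_rX_j)+O(\alpha_n),$$
where $\|Q_r\|\le C$ and the remainder is a function of $(X_j,\ell_j)$.

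(iv) The mean position of the reserved nodes is within $n^{-1/4}$ of $\mathbb EX_j$.

From now on we condition on such an $\mathcal S$. Then $|\mathcal N|\le(1+\Delta/\varepsilon)^{|\mathcal L|}\le\Gamma$, and $w_-/2\le w(x,b_\ell)\le2w_+$.

Consider the event that $i\in J$ has treatment $t$, no reserved friend, and exactly $k$ friends. Relative to $k$ independent records, the friends' records on this event have the sub-probability density
$$p_t(X)=p_t(X_1,\dots,X_k)=\int\prod_{j=1}^kw(x,X_j)\,\Theta_{t,k}(dx),$$
where
$$\Theta_{t,k}(dx)=\pi_t\binom{n'-1}{k}\rho^k\{1-\rho\bar w(x)\}^{n'-1-k}\prod_{a\notin J}\{1-\rho w(x,X_a)\}\,F_t(dx).$$
The function $p_t$ is multilinear. By Lemma 2(iv), uniformly in $x$ and $k\le\Delta/\varepsilon$,
$$\Theta_{t,k}(dx)=(1+o(1))\,\pi_t\kappa^{-k}\frac{\Delta^k}{k!}e^{-\Delta\bar w(x)}F_t(dx).\tag{1}$$

Let $P_t(N)=\mathbb E\hat P_t(N)$ and $\theta(N)=\min_tP_t(N)$. If $N$ has labels $\ell_1,\dots,\ell_k$, multilinearity gives
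$$P_t(N)=\gamma(N)\bar p_t,\qquad \bar p_t=\bar p_t(N):=p_t(b_{\ell_1},\dots,b_{\ell_k}).$$
Consequently, replacing $\hat P_t$ by $P_t$ turns $\hat p_t^{(r)}(i)$ into exactly $p_t(\tilde X^{(r)})$.

Let $\mathbb E_N$ average over independent records conditioned to have labels $\ell_1,\dots,\ell_k$. Let $\mathbb E_{t,N}$ denote expectation given $i\in I(t,N)$. For functions $\varphi$ of the friends' records,
$$\mathbb E_{t,N}\varphi=\frac{\mathbb E_N[p_t(X)\varphi]}{\mathbb E_Np_t(X)},\qquad \mathbb E_Np_t(X)=\bar p_t\prod_j\frac{\hat q_{\ell_j}}{q_{\ell_j}}.\tag{2}$$
The last product is $1+o(1)$ and does not depend on $t$. Note that $\mathbb E_{t,N}$ is a mixture, over $x$, of product laws. Each factor has density at most $w_+/w_-$ relative to the corresponding factor of $\mathbb E_N$.

Write $\mathbb A_{t,N}\varphi=\{n'P_t(N)\}^{-1}\sum_{i\in I(t,N)}\varphi_i$. Use Lemma 1, the inequalities of Markov and Chebyshev, and a union bound. For any fixed number of functions $\varphi$, with probability $1-o(1)$ and simultaneously for all $(t,N)$,
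$$\mathbb A_{t,N}|\varphi|\le\Gamma^2\,\mathbb E_{t,N}|\varphi|,\qquad |\mathbb A_{t,N}\varphi-\mathbb E_{t,N}\varphi|\le\Gamma^2\Big\{\frac{\mathbb E_{t,N}\varphi^2}{nP_t(N)}\Big\}^{1/2}.\tag{3}$$
In particular,
$$|\hat P_t(N)-P_t(N)|\le\Gamma^2\{P_t(N)/n\}^{1/2}.\tag{4}$$

Finally, define a law $\mathbb Q$ on configurations of records. Draw $x\sim F_0$, and then a Poisson process with intensity $\Delta w(x,X)$ relative to the record law. By (1), for $\varphi\ge0$,
$$\pi_0^{-1}\kappa^kP_0(N)\,\mathbb E_{0,N}\varphi=(1+o(1))\,\mathbb E_{\mathbb Q}[\varphi;\text{the profile is }N].\tag{5}$$

**Lemma 3.** (i) $\max_N\theta(N)\ge e^{-\Delta\mathsf H-o(\Delta)}$.

(ii) With $\mathbb Q$-probability $1-o(1)$, the configuration has a profile $N\in\mathcal N$ with $k\le2w_+\Delta$ and $\theta(N)\ge e^{-\Delta\mathsf K-o(\Delta)}$.

**Lemma 4.** For $s=0,1$ there is a function $e_s\ge0$ of the friends' records such that, on the event (4) and for $r=2,3$, each of
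$$|\hat p_s^{(r)}(i)-p_s(\tilde X^{(r)})|,\qquad \big\|\nabla_j\{\hat p_s^{(r)}(i)-p_s(\tilde X^{(r)})\}\big\|,\qquad |\hat P_s(N)/\gamma(N)-\bar p_s|$$
is at most $\bar p_se_s$. For $t=0,1$,
$$\mathbb E_{t,N}e_s\le\Gamma^C\{nP_s(N)\}^{-1/2},\qquad \mathbb E_{t,N}\,p_s(\tilde X^{(r)})^2\le\Gamma^C\bar p_s^{\,2}.$$

Let $D,\sigma^2,\psi$ be the quantities of Definition 4 with $P_1$ in place of $\hat P_1$. Define
$$\omega=p_1(X)\,\mathbb E[\psi\mid(Z_j,\ell_j)_{j\le k}].$$
The last lemma says that $\psi$ is nearly unbiased for $1/p_1(X)$.

**Lemma 5.** $\mathbb E_{\mathbb Q}[\,|\omega-1|;\ N\in\mathcal N,\ k\le2w_+\Delta]\to0$.

### A.2 Proof of Theorem 2(a)

If $r_n\ge e^{-\eta\Delta/2}$, clipping makes the claim trivial. Otherwise Lemma 3(i) gives $n\max_N\theta(N)\ge e^{-o(\Delta)}r_n^{-2}$, which exceeds every fixed power of $\Gamma$. By (4), $|\hat P_t^{1/2}-P_t^{1/2}|\le\Gamma^2/\sqrt n$. Hence $\theta(\hat N)\ge\max_N\theta(N)/4$.

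Let $s=1-t$. By Lemma 4 and (3), simultaneously for all $N$,
$$\mathbb A_{t,N}[\hat p_s^{(2)}Y]=\mathbb E_{t,N}\big[p_s(\tilde X^{(2)})\mu(t,M)\big]+O\big(\Gamma^C\bar p_s\{n\theta(N)\}^{-1/2}\big).$$
The same holds with $Y$ and $\mu$ replaced by one. Independence across friends, multilinearity and Lemma 2(iii) give
$$\mathbb E\big[p_s(\tilde X^{(2)})\mid(Z_j,\ell_j)_{j\le k}\big]=p_s(X)\{1+O(k\alpha_n)\}.\tag{6}$$

With $\mathbb E_N$-probability at least $1/2$, every $X_j$ is within $C\delta$ of $b_{\ell_j}$. Therefore $\mathbb E_N[p_0(X)p_1(X)]\ge\Gamma^{-C}\bar p_0\bar p_1$. Taking the ratio of the two averages and using (2), we obtain, at $N=\hat N$,
$$\hat\mu_t=\frac{\mathbb E_N[p_0(X)p_1(X)\mu(t,M)]}{\mathbb E_N[p_0(X)p_1(X)]}+O\big(\Gamma^C\{n\theta(N)\}^{-1/2}\big).$$
The weighting is the same for both $t$, so the two leading terms differ by exactly $\beta$. The remainder is at most $e^{o(\Delta)}r_n$. ∎

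### A.3 Proof of Theorem 1(a)

Call $N\in\mathcal N$ *good* if $k\le2w_+\Delta$ and $n\theta(N)\ge n^{c_0}$. By Lemma 3(ii) and the hypothesis, we can fix $c_0>0$ so that good profiles have $\mathbb Q$-probability $1-o(1)$. By (5), clipping and Markov's inequality, the other profiles contribute $o_P(1)$ to $\hat\Psi$. On good profiles, (4) gives $\hat P_t/P_t=1+o(1)$ uniformly.

Fix a good $N$, and let $W^*=p_0(\tilde X^{(2)})\psi$. Both $D$ and $\hat D_i$ are at least $D_0=\bar p_1/(2\Gamma)$. On $D\ge D_0$, the map $(D,y)\mapsto D^{-1}\exp(-\|y\|^2/D^2)$ is bounded by $1/D_0$ and has Lipschitz constant $C/D_0^2$. Put
$$\Omega=\sum_{j\le k}\sum_{a\in S_3}A_{aj}\|v_a\|^2,$$
which has conditional mean $O(1/\varepsilon)$. Lemma 4 yields
$$|W_i-W_i^*|\le\frac{\Gamma^C}{\bar p_1}\Big[\bar p_0e_0+|p_0(\tilde X^{(2)})|\min\{1,e_1(1+\Omega)\}\Big].$$

Use $\min(1,u)^2\le u^{1/2}$ and Cauchy–Schwarz twice. The right side has $\mathbb E_{1,N}$-mean at most $\Gamma^C\{n\theta(N)\}^{-1/8}\bar p_0/\bar p_1$. Also $\mathbb E_{1,N}(W^*Y)^2\le\Gamma^C(\bar p_0/\bar p_1)^2$. Since $P_1/P_0=\bar p_1/\bar p_0$, equations (3), (2) and (6) give, uniformly over good $N$,
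$$\frac1{n'P_0(N)}\sum_{i\in I(1,N)}W_iY_i=\frac{\mathbb E_N[p_1(X)W^*\mu(1,M)]}{\mathbb E_Np_0(X)}+o(1)=\mathbb E_{0,N}\big[(1+o(1))\,\omega\,\mu(1,M)\big]+o(1).$$
The second equality uses the conditional independence of embeddings 2 and 3. Hence
$$|\hat\mu(N)-\mathbb E_{0,N}\mu(1,M)|\le C\,\mathbb E_{0,N}|\omega-1|+o(1).$$

Sum over good profiles using (5) and Lemma 5. This shows that $\hat\Psi=\mathbb E_{\mathbb Q}\mu(1,M)+o_P(1)$. Given $X_i(0)$, the law of $M_i(0)$ differs from that of $M$ under $\mathbb Q$ only in having a binomial rather than a Poisson size. Their total variation distance is $O(\Delta^2/n)$. Since $|\mu|\le1+k/\Delta$, the two means differ by $o(1)$. ∎

### A.4 Proofs of the Supporting Lemmas

**Proof of Lemma 1.** Write $A_{ij}=1\{\xi_{ij}\le\rho w(X_i,X_j)\}$ with independent uniforms $\xi_{ij}$, and apply the Efron–Stein inequality. Let $B_j=\{j\}\cup\{i:\xi_{ij}\le\rho w_+\}$.

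Resampling record $j$ affects only the $\varphi_i$ with $i\in B_j$. By Cauchy–Schwarz, the records together contribute at most
$$C\sum_i\mathbb E\Big[\varphi_i^2\sum_{j\in B_i}|B_j|\Big].$$
Given all records and the ties of $i$, the inner sum has mean at most $C\Delta(k_i+\Delta)$.

Resampling $\xi_{ij}$ affects only $\varphi_i$ and $\varphi_j$, and only if the tie changes. By symmetry it contributes at most $C\,\mathbb E[(\varphi_i^2+\varphi_j^2)(A_{ij}+\rho w_+)]$. Summing over pairs completes the proof. ∎

**Proof of Lemma 2.** We use Theorem 2.1 of Le, Levina and Vershynin (2017). Let a graph on $h$ nodes have independent ties with probabilities $p_{ab}$, and put $\lambda=h\max p_{ab}$. With probability at least $1-1/h$, deleting the ties at any set of at most $10h/\lambda$ nodes gives a matrix $A'$ with
$$\|A'-\mathbb EA\|\le C(\sqrt\lambda+\sqrt{\lambda'}),$$
where $\lambda'$ is the largest remaining degree.

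(i) Condition on the positions in $S_r$, collected in a matrix $X_{S_r}$. Here $\lambda\le w_+\varepsilon\Delta$. By Chebyshev's inequality, the expected number of trimmed nodes is at most $Ch/(\varepsilon\Delta)^2$. Thus, with probability $1-o(1)$, the theorem applies and
$$\|A'-\rho X_{S_r}BX_{S_r}^T\|\le C(\varepsilon\Delta)^{3/4}.$$
By the law of large numbers, the second matrix has $d$ nonzero eigenvalues of modulus at least $c\varepsilon\Delta$.

Let $V$ be the eigenvector matrix of Definition 1. The Davis–Kahan theorem shows that $V^TX_{S_r}/\sqrt h$ has singular values in $[c,C]$. At most $d\varepsilon^2h$ rows of $V$ are set to zero, which changes this product by $O(\varepsilon)$. Take $L_r=V^TX_{S_r}B/\sqrt h$ with the modified $V$. The bounds on $v_a$ follow from its definition, and the tail bound is Bernstein's inequality.

(ii) Given the attributes and induced graphs of $S_1,S_2,S_3$, the embeddings of the nodes in $S_0$ are i.i.d. The quantities $\hat q_\ell-q_\ell$ and $\hat q_\ell(\hat b_\ell^{(r)}-L_rb_\ell)$ are centered sample means. Their variances, summed over all cubes, are $O(1/h)$. With probability $1-o(1)$, all are therefore at most $\Delta/\sqrt n$ in norm. This gives the claims about $q_\ell/\hat q_\ell$ and $\hat b_\ell^{(r)}$. It also shows that $q_\ell\ge\Delta^{-2}/2$ on $\mathcal L$ and $q_\ell\le2\Delta^{-2}$ off it.

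By (i), $\|R_j^{(1)}-L_1X_j\|\le\delta$ except with probability at most $\Delta^{-6}$. Only $C\delta^{-d}=C\delta^2\Delta$ cubes lie within $\delta$ of $L_1(\mathcal X_0\cup\mathcal X_1)$, and $\mathcal L$ must be among them. Thus
$$\mathbb P(\ell_j\notin\mathcal L)\le C\delta^2/\Delta+\Delta^{-6}.$$
Given $\ell_j=\ell\in\mathcal L$, the position lies in a fixed set of diameter $C\delta$ except with probability $\Delta^{-3}$. Its conditional mean, and hence $b_\ell$, is within $C\delta$ of that set.

(iii) By (ii), $\hat\Sigma_r=L_r\mathbb E[X_jX_j^T]L_r^T+o(1)$. Direct substitution gives $\tilde X_j^{(r)}=b_{\ell_j}+Q_r(R_j^{(r)}-\hat b_{\ell_j}^{(r)})$, where
$$Q_r=\sum_\ell\hat q_\ell b_\ell\hat b_\ell^{(r)T}\hat\Sigma_r^{-1}=L_r^{-1}+O(\alpha_n).$$
This proves (iii). Part (iv) is Chebyshev's inequality. ∎

**Proof of Lemma 3.** Put $\lambda_\ell(x)=\mathbb E[w(x,X_j);\ell_j=\ell]$. Let $\mathrm{Po}_x$ be the law of independent Poisson counts with means $\Delta\lambda_\ell(x)$, for $\ell\in\mathcal L$. By (1) and Lemma 2(ii),
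$$P_t(N)=(1+o(1))\,\pi_t\kappa^{-k}\int\mathrm{Po}_x(N)F_t(dx).$$
If $k\le2w_+\Delta$, then $\kappa^k=e^{o(\Delta)}$ and $\log\mathrm{Po}_x(N)$ is $C\Delta$-Lipschitz in $x$. By compactness, balls of any fixed radius centered in $\mathcal X_t$ have $F_t$-mass bounded below. Letting that radius decrease slowly gives, uniformly over such $N$,
$$P_t(N)\ge e^{-o(\Delta)}\max_{x\in\mathcal X_t}\mathrm{Po}_x(N).\tag{7}$$

(i) Let $(x,x')$ attain $\mathsf H$, and write $\lambda=\lambda(x)$ and $\lambda'=\lambda(x')$. The function
$$g(s)=\sum_\ell\{s\lambda_\ell+(1-s)\lambda'_\ell-\lambda_\ell^s(\lambda'_\ell)^{1-s}\}$$
is at most $H_s(x,x')\le\mathsf H$, by Hölder's inequality within each label. It vanishes at $0$ and $1$, so $g'(s)=0$ for some $s\in(0,1)$. At this $s$, put $\nu_\ell=\lambda_\ell^s(\lambda'_\ell)^{1-s}$. The equation $g'(s)=0$ gives
$$\sum_\ell\{\nu_\ell\log(\nu_\ell/\lambda_\ell)-\nu_\ell+\lambda_\ell\}=g(s),$$
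and the same identity with $\lambda'$ in place of $\lambda$.

Take $N_\ell=\lfloor\Delta\nu_\ell\rfloor$, so that $k\le w_+\Delta$. This is the mode of a Poisson variable with mean $\Delta\nu_\ell$, and has probability at least $1/(C\Delta)$. A change of measure now shows that both $\mathrm{Po}_x(N)$ and $\mathrm{Po}_{x'}(N)$ are at least
$$\exp\{-\Delta g(s)-C|\mathcal L|\log\Delta\}.$$
Since $|\mathcal L|\log\Delta=o(\Delta)$, the claim follows from (7).

(ii) Condition on the position $x\in\mathcal X_0$, and choose $x'\in\mathcal X_1$ with $K(x,x')\le\mathsf K$. With probability $1-o(1)$, all labels lie in $\mathcal L$ and $k\le2w_+\Delta$. Since $|\mathcal N|\le\Gamma$, we also have $\mathrm{Po}_x(N)\ge\Gamma^{-2}$ with probability $1-o(1)$.

Under $\mathrm{Po}_x$, the variable $\log\{\mathrm{Po}_x(N)/\mathrm{Po}_{x'}(N)\}$ has mean at most $\Delta\mathsf K$, by the log-sum inequality, and variance $O(\Delta)$. Chebyshev's inequality and (7) finish the proof, uniformly in $x$. ∎

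**Proof of Lemma 4.** Put $\zeta_j=C\big(\delta+\sum_{r=2,3}\|R_j^{(r)}-\hat b_{\ell_j}^{(r)}\|\big)$. Then
$$|\Lambda_j^{(r)}(\ell)|\le1\{\ell=\ell_j\}+\zeta_j\hat q_\ell,\qquad \|\nabla_j\Lambda_j^{(r)}(\ell)\|\le\delta^{-1}\zeta_j\hat q_\ell .$$
By Lemma 2, $\mathbb E\zeta_j^2\le C\delta^2$ under every product component of $\mathbb E_{t,N}$. The second moment claim follows from $|p_s(\tilde X^{(r)})|\le\bar p_s\prod_j(1+C\zeta_j)$ and $k\le\Delta/\varepsilon$.

Define
$$a(N')=\sum\prod_j\big(1\{\ell'_j=\ell_j\}+\zeta_j\hat q_{\ell'_j}\big),$$
where the sum is over label sequences with profile $N'$. Since $a(N)\ge1$, equation (4) shows that all three errors in the lemma are at most
$$\bar p_se_s:=\frac{\Gamma^2}{\delta\sqrt n}\sum_{N'}a(N')\Big\{\frac{\bar p_s(N')}{\gamma(N')}\Big\}^{1/2}.$$

Let $\mathcal T(N,N')$ be $a(N')$ with every $\zeta_j$ replaced by $C\delta$. Independence within product components gives $\mathbb E_{t,N}a(N')\le\mathcal T(N,N')$. The matrix $\hat q_\ell(1\{\ell'=\ell\}+C\delta\hat q_{\ell'})$ is symmetric. Summing its $k$-fold product over sequences with profiles $N$ and $N'$ gives
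$$\gamma(N)\mathcal T(N,N')=\gamma(N')\mathcal T(N',N)\le\Gamma^C\gamma(N').$$
By multilinearity and the bounds on $w(x,b_\ell)$, we also have $\sum_{N'}\mathcal T(N,N')\bar p_s(N')\le\Gamma^C\bar p_s(N)$. Multiplying these two inequalities,
$$\mathcal T(N,N')^2\,\frac{\bar p_s(N')}{\gamma(N')}\le\Gamma^C\frac{\bar p_s(N)}{\gamma(N)}=\Gamma^C\frac{\bar p_s(N)^2}{P_s(N)}.$$
Take square roots and sum over the at most $\Gamma$ profiles. ∎

**Proof of Lemma 5.** We drop the index $r=3$.

*Step 1: a misspecified posterior concentrates.* For a configuration $M$ of positions, let
$$\Pi_M(dx')\propto e^{-\Delta\bar w(x')}\prod_{y\in M}w(x',y)\,F_1(dx').$$
Denote its mean by $\bar x(M)$ and the trace of its covariance by $V(M)$. We claim that
$$\mathbb E_{\mathbb Q}V(M)\le C\Delta^{-1/2}.\tag{8}$$

The Mecke formula states that a Poisson process $M$ with intensity $\nu$ satisfies $\mathbb E\sum_{y\in M}\varphi(y,M)=\int\mathbb E\varphi(y,M+y)\,\nu(dy)$ for $\varphi\ge0$ (Last and Penrose, 2017, Theorem 4.1). Given the position $x$ drawn under $\mathbb Q$, it yields
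$$\mathbb E\sum_{y\in M}\frac{w(\bar x(M),y)}{w(x,y)}=\Delta\,\mathbb E\int w(\bar x(M+y),y)\,F(dy).$$
The vector $\sum_{y\in M}y/w(x,y)$ has mean $\Delta\int y\,F(dy)$ and variance $O(\Delta)$. Since $\bar x(M)$ is bounded, the left side equals $\Delta\,\mathbb E\int w(\bar x(M),y)F(dy)+O(\sqrt\Delta)$. On the other hand,
$$w(\bar x(M+y),y)-w(\bar x(M),y)=\frac{\operatorname{Var}_{\Pi_M}w(\cdot,y)}{w(\bar x(M),y)}.$$
The $F$-integral of this expression is at least $cV(M)$, because $B$ and $\int yy^TF(dy)$ are invertible. This proves (8).

*Step 2: moments of the embedding error.* Fix the attributes and labels of $k\le2w_+\Delta$ friends. For $x$ in the convex hull of $\mathcal X_1$, put
$$u_j(x)=\frac{w(x,\tilde X_j-X_j)}{w(x,X_j)},\qquad G(x)=\prod_j\{1+u_j(x)\},\qquad s^2(x)=\sum_j\operatorname{Var}u_j(x)\le C/\varepsilon .$$
Then $p_1(\tilde X)/p_1(X)=\Pi G:=\int G\,d\Pi$, where $\Pi(dx)\propto\prod_jw(x,X_j)\Theta_{1,k}(dx)$. By (1), $\Pi\le2\Pi_M$.

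Let $\mathcal E$ be the event that $\|R_j-LX_j\|\le\delta^{1/4}$ for every $j$. By Lemma 2(i), $\mathbb P(\mathcal E^c)$ is smaller than every fixed power of $1/\Gamma$. Now
$$p_1(X)\psi\le\Gamma\prod_j(1+C\|X_j-b_{\ell_j}\|),$$
and the right side has $\mathbb E_{0,N}$-mean at most $\Gamma^C$. By (5), it suffices to prove the lemma for $\omega'=\mathbb E[p_1(X)\psi;\mathcal E]$.

The $u_j$ are independent. They have means $O(\alpha_n)$, variances $O(1/(\varepsilon\Delta))$ and bounded fourth moments, and they are $O(\delta^{1/4})$ on $\mathcal E$. A second-order expansion of each factor gives, for $|z|\le2$,
$$\mathbb E[G(x)^z;\mathcal E]=\exp\big\{\tfrac12z(z-1)s^2(x)+O(\delta^{1/4}/\varepsilon)\big\}\le\Delta^{o(1)}.\tag{9}$$
On $\mathcal E$, Jensen's inequality gives $p_1(X)\psi\le1/\Pi G\le\Pi(1/G)$. Therefore
$$\mathbb E[\{p_1(X)\psi\}^2;\mathcal E]\le\Delta^{o(1)}.\tag{10}$$

Call a configuration *typical* if $V(M)\le\Delta^{-1/4}$ and $\|X_j-b_{\ell_j}\|\le C\delta$ for all $j$. By (8) and Lemma 2(ii), the other configurations under consideration have $\mathbb Q$-probability $O(\Delta^{-1/4})$. By (10), they contribute $o(1)$. It remains to show that $\omega'\to1$ uniformly over typical configurations.

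*Step 3: the correction cancels the bias.* Write $\bar x=\bar x(M)$. Call a random quantity *negligible* if, for some $c>0$, it is $O(\Delta^{-c})$ outside an event of probability $O(\Delta^{-c})$.

The function $\mathbb E[G(x)G(x')]$ is a product of $k$ factors. Each equals $1+O(1/(\varepsilon\Delta))$ and has Lipschitz constant $O(1/(\varepsilon\Delta))$. Hence
$$\mathbb E\{G(x)-G(\bar x)\}^2\le\Delta^{o(1)}\|x-\bar x\|,$$
and so $\mathbb E|\Pi G-G(\bar x)|\le\Delta^{-1/16+o(1)}$. On $\mathcal E$, let $\tilde\Pi=G\,\Pi/\Pi G$. By (9) and Markov's inequality, both
$$\frac{\Pi G}{G(\bar x)}-1\qquad\text{and}\qquad\int\|x-\bar x\|\,\tilde\Pi(dx)$$
are negligible.

Except with probability $O(\Delta^{-1})$, every $\|R_j-LX_j\|$ is at most $\delta$. In that case $p_1(\tilde X)\ge e^{-C\delta\Delta}\bar p_1\ge\bar p_1/\Gamma$, so $D=p_1(\tilde X)$. Then
$$\frac{v_a^T\nabla_jp_1(\tilde X)}{D}=\int\frac{w(x,Qv_a)}{w(x,\tilde X_j)}\,\tilde\Pi(dx).$$
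Uniformly in $a$ and $j$, this differs from $g_{aj}=w(\bar x,Qv_a)/w(\bar x,X_j)$ by $\|v_a\|$ times a negligible quantity. Since $\mathbb E\Omega=O(1/\varepsilon)$, the difference $\sigma^2-\sum_{a,j}A_{aj}g_{aj}^2$ is negligible.

By Lemma 2(iii), $s^2(\bar x)=\sum_{a,j}g_{aj}^2\operatorname{Var}A_{aj}$. Thus $\sum_{a,j}A_{aj}g_{aj}^2$ has mean $s^2(\bar x)\{1+O(\rho)\}$ and variance at most $\Delta^{-2+o(1)}$. It follows that $\sigma^2-s^2(\bar x)$ is negligible.

We have shown that the ratio of $p_1(X)\psi$ to $e^{-s^2(\bar x)}/G(\bar x)$ differs negligibly from one. By (9) and (10), both variables have second moment at most $\Delta^{o(1)}$ on $\mathcal E$. Cauchy–Schwarz and (9) with $z=-1$ now give
$$\omega'=e^{-s^2(\bar x)}\,\mathbb E[1/G(\bar x);\mathcal E]+o(1)=1+o(1).\qquad∎$$

## Appendix B. Proofs of Theorems 1(b) and 2(b)

Here $\Delta$ may be as large as $n/w_+$. Put $\Delta'=(n-1)\rho=\Delta-O(1)$, and define
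$$\mathcal I_x(m)=\frac1{\Delta'}\sum_{Z_j\in m}\log w(x,X_j)-\bar w(x).$$
Adding or removing one friend changes $\mathcal I_x$ by $O(1/\Delta)$.

Let $\mathbb E_y$ denote expectation over the friends of a node at position $y$. Independence over the other $n-1$ nodes and $1+u\le e^u$ give, for $s\in[0,1]$,
$$\log\mathbb E_y\,e^{s\Delta'(\mathcal I_x-\mathcal I_{x'})}\le\Delta'\Big[\int\Big\{\frac{w(x,\cdot)^s}{w(x',\cdot)^s}-1\Big\}w(y,\cdot)\,dF-s\bar w(x)+s\bar w(x')\Big].$$
The bracket equals $-H_s(x,x')$ at $y=x'$ and is Lipschitz in $y$. Given $\eta>0$, we can therefore choose finite sets $\mathcal X'_t\subset\mathcal X_t$ with the following property. Every $y\in\mathcal X_t$ has a point $x'\in\mathcal X'_t$ such that
$$\mathbb E_y\,e^{s\Delta'(\mathcal I_x-\mathcal I_{x'})}\le e^{-\Delta'\{H_s(x,x')-\eta\}}\quad\text{for all positions }x\text{ and all }s\in[0,1].\tag{11}$$

### B.1 Proof of Theorem 1(b)

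Choose $\eta>0$ so that $ne^{-\Delta'(\mathsf K-3\eta)}\to0$. Let $x_0\in\mathcal X_0$ attain the maximum in the definition of $\mathsf K$, and put
$$g(m)=\min_{x'\in\mathcal X'_1}\{\mathcal I_{x_0}(m)-\mathcal I_{x'}(m)\}.$$
Compare $f_0=0$ with
$$f_1(t,m,u)=\tau t\min\{(g(m)-\mathsf K+2\eta)_+,\eta\}.$$
For a small constant $\tau>0$, both belong to $\mathcal F$ and have bounded influence.

By (11) with $s=1$, a treated node has $g(M_i)>\mathsf K-2\eta$ with probability at most $e^{-\Delta'(\mathsf K-3\eta)}$. With probability $1-o(1)$, the two functions therefore produce identical data.

For a node at $y$, the variable $\mathcal I_{x_0}-\mathcal I_{x'}$ has mean $K(x_0,x')+O(\|y-x_0\|)$ and variance $O(1/\Delta)$. Thus $g\ge\mathsf K-\eta$ with probability $1-o(1)$ for $y$ in a small fixed ball around $x_0$. That ball has positive $F_0$-mass.

Under $f_1$, the direct effect is consequently bounded below by a positive constant, while the total effect tends to zero. Under $f_0$, both are zero. Each natural effect thus differs by a constant between two data laws whose total variation distance tends to zero. Any estimator errs by half that constant with probability at least $1/2-o(1)$ under one of them. ∎

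### B.2 Proof of Theorem 2(b)

Let $g(m)$ be
$$\frac12+\frac1{2\eta}\Big\{\max_{x'\in\mathcal X'_1}\mathcal I_{x'}(m)-\max_{x\in\mathcal X'_0}\mathcal I_x(m)\Big\},$$
clipped to $[0,1]$. Consider a treated node at $y$, with $x'$ as in (11). If $g(M_i)\ne1$, then $\mathcal I_x-\mathcal I_{x'}>-\eta$ for some $x\in\mathcal X'_0$. Apply Markov's inequality to (11), with the maximizing $s$ for each $x$. Untreated nodes are handled symmetrically, so
$$\mathbb P\{g(M_i)\ne T_i\}\le C_\eta e^{-\Delta(\mathsf H-2\eta)}.\tag{12}$$

With $\Phi$ the standard normal distribution function, compare
$$f_0(t,m,u)=\tfrac12\Phi^{-1}(u),\qquad f_1(t,m,u)=\tfrac12\Phi^{-1}(u)+\tau\{t-g(m)\},$$
where $\tau=c'_\eta\min\{1,e^{-\eta\Delta}r_n\}$. For small $c'_\eta$, both lie in $\mathcal F_0$ and have bounded influence. Their direct effects are $0$ and $\tau$.

The law of $(A,T,X)$ is the same under both. Given these variables, the outcomes are independent and normal. By (12), the Kullback–Leibler divergence between the two data laws is at most
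$$2n\tau^2\,\mathbb P\{g(M_i)\ne T_i\}\le2C_\eta(c'_\eta)^2\le1/8,$$
after decreasing $c'_\eta$ if necessary. Pinsker's inequality bounds their total variation distance by $1/4$. Any estimator therefore errs by at least $\tau/2$ with probability at least $3/8$ under one of the two functions.

If $\mathsf H>0$, we may assume $\eta<\mathsf H/2$, since decreasing $\eta$ strengthens the claim. By (12), the indirect effects are then $0$ and $-\tau(1-o(1))$, and the same argument applies. ∎

## References

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory* 62.

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *FOCS*.

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica* 90.

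Cai, Y. (2022). Linear regression with centrality measures. arXiv:2210.10024.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *Journal of Chemical Physics* 110.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28.

D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. *Journal of Econometrics* 221.

Gao, M. (2024). Endogenous interference in randomized experiments. Preprint.

Hayes, A., Fredrickson, M. M. and Levin, K. (2025). Estimating network-mediated causal effects via principal components network regression. *Journal of Machine Learning Research* 26.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

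Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* 113.

Li, W., Chakraborty, N. and Lunde, R. (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.

McCaffrey, D. F., Lockwood, J. R. and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. *Electronic Journal of Probability* 21.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*.

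Wu, P. and Xiao, Z. (2026). Causal mediation analysis for network data with graph neural network. arXiv:2608.13274.
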